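\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Hs}{\mathbb H}
\newcommand{\RHAS}{\mathrm{RHAS}}
\newcommand{\nbf}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\nit}[1]{\medskip\noindent\textit{#1}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\title{Minimax Regret of Smoothed Online Convex Optimization\\ with Noisy Predictions via Receding Horizon Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization with strongly convex stage costs, smooth switching costs, convex constraints and noisy multi-step-ahead predictions. Li and Li showed that the $k$-step prediction error affects the dynamic regret with a weight that decays exponentially in $k$. They left open the correct decay rate, the correct prefactor, and a lower bound for the general case. We introduce Receding Horizon Averaged Splitting (RHAS), whose regret is controlled by the square of a geometrically weighted average of the prediction errors. Its decay rate is optimal, and its prefactor is optimal up to an absolute constant. The same guarantee holds for an implementation that uses only gradients and projections. We also prove a lower bound for arbitrary budgets on the prediction errors and on the variation of the environment. Apart from a boundary effect at the longest prediction horizons, the bounds determine the minimax regret up to absolute constants, for every condition number. Finally, we derive expected regret and concentration bounds under correlated stochastic errors.
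\end{abstract}

\section{Introduction}

In smoothed online convex optimization (SOCO), an agent picks $x_t\in\X$ at each stage $t=1,\dots,T$ and pays a stage cost $f(x_t;\theta_t)$ and a switching cost $d(x_t,x_{t-1})$. The parameter $\theta_t$ is revealed only afterwards, but forecasts of all future parameters are available. The model arises, for instance, in data center provisioning \cite{lin2013} and trajectory tracking \cite{lili}. Switching costs reward planning ahead, while forecasts deteriorate with the horizon. This leads to the question: \textit{what is the smallest regret achievable with predictions of a given quality?}

The closest earlier work is by Li and Li \cite{lili}. Let $f$ be $\alpha$-strongly convex and $l_f$-smooth, let $d$ be convex and $l_d$-smooth, let $\nabla_xf$ be $h$-Lipschitz in $\theta$, and put $L=l_f+2l_d$. Let $\bm\delta(k)$ collect the $k$-step prediction errors. Their algorithm RHIG, with lookahead $W$ and initialization oracle $\phi$, satisfies
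\begin{equation}\label{eq:lili}
\Reg(\mathrm{RHIG})\le \frac{2L}{\alpha}\rho^W\Reg(\phi)+\Big(\frac{h^2}{\alpha}+\frac{h^2}{2L}\Big)\sum_{k=1}^W\rho^{k-1}\|\bm\delta(k)\|^2,
\qquad \rho=1-\frac{\alpha}{4L}.
\end{equation}
With their oracle, the variation $V_T$ of the environment contributes $\tilde O(\rho^W\sqrt{V_TT})$. They also give a lower bound with weights $\rho_0^{k-1}$, where $\rho_0=(\frac{\sqrt L-\sqrt\alpha}{\sqrt L+\sqrt\alpha})^2$, on instances with $l_f=\alpha$, $\rho_0<1/2$ and large $V_T$. They pose the gap between the two bounds, and lower bounds in other regimes, as open problems.

Later work has extended exponentially discounted error bounds to control. Zhang, Li and Li \cite{zhang} treat unconstrained linear-quadratic problems. Lin et al.\ \cite{lin2022} prove regret $O(\sqrt{TE}+E)$ for model predictive control, where $E$ is a discounted sum of squared errors plus a truncation term. With constraints, they need the errors to be small. To our knowledge, the two problems of \cite{lili} have remained open.

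\nbf{Our contributions.} Define
\begin{equation}\label{eq:const}
\Lambda=\alpha+2l_d,\qquad \mu=\sqrt{\alpha\Lambda},\qquad \lambda=\frac{\sqrt\Lambda-\sqrt\alpha}{\sqrt\Lambda+\sqrt\alpha}.
\end{equation}
Then $\lambda^2\le\rho_0$, with equality when $l_f=\alpha$. Our algorithm RHAS uses the same predictions and the same oracle as RHIG, and satisfies
\[
\Reg(\RHAS)\le\Big(4\lambda^W\sqrt{\Reg(\phi)}+h\sqrt{8/\alpha}\,(1-\lambda)\sum_{k=1}^W\lambda^{k-1}\|\bm\delta(k)\|\Big)^2
\]
for every closed convex $\X$, every $W$ and errors of any size (Theorem~\ref{thm:general}). The lookahead needed to gain a constant factor falls from order $L/\alpha$ to order $\sqrt{\Lambda/\alpha}$, and the condition number disappears from the prefactors.

We then replace the dependence $\sqrt{V_TT}$ by $V_T$ (Theorem~\ref{thm:variation}) and prove a lower bound for arbitrary budgets $\|\bm\delta(k)\|\le\epsilon_k$ and $V_T\le V$. Up to absolute constants, and a boundary effect specified in Theorem~\ref{thm:minimax}, the minimax regret is
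\[
\bigg((1-\lambda)\sum_{k\ge1}\lambda^{k-1}\min\Big\{\frac{h\epsilon_k}{\sqrt\alpha},\sqrt{\frac{V}{1-\lambda^2}}\Big\}\bigg)^2 .
\]
It follows that neither side of the gap in \cite{lili} is tight. A bound of order $\sum_k\varrho^{k}\|\bm\delta(k)\|^2$ is achievable for every $\varrho>\lambda^2$, but not for $\varrho=\lambda^2$ (Corollary~\ref{cor:weights}). Section~\ref{sec:stoch} treats stochastic errors.

\nbf{Additional related work:} Running an offline method along the diagonals of a receding window is an idea of Li, Qu and Li \cite{liquli}. With exact predictions and quadratic switching costs, they obtain the rate $(1-\sqrt{\alpha/L})^W$ and a lower bound of rate $\rho_0^W$. Triple momentum is used in \cite{lichenli} for unconstrained control, and proximal steps in \cite{senapati} for nonsmooth costs, again with exact predictions. A recent proximal triple momentum method \cite{proxtmm} has distance rate $1-\sqrt{\alpha/L}$, which is still larger than $\lambda$. The number $\lambda$ itself appears in the sensitivity bound for unconstrained offline SOCO in \cite[Theorem~3.1]{lin2021}.

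We build on Peaceman--Rachford splitting \cite{lions}, whose fixed-point iteration is known to contract at rate $\lambda$ \cite{giselsson}. Averaging is a standard way to obtain objective bounds for splitting methods \cite{davis}. Bounds with a squared sum of discounted errors appear in the analysis of inexact proximal gradient methods \cite{schmidt}. Our main technical step, Lemma~\ref{lem:main}, shows that one particular average converges in \emph{objective value} at rate $\lambda^2$, with an absolute constant, under constraints and errors. Our lower bound uses the quadratic costs of \cite{liquli,lili} with a different parameter sequence, and a completion of squares familiar from linear-quadratic control \cite{zhang}.

\nbf{Notation:} $\|\cdot\|$ is the norm of the relevant Euclidean space. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Empty sums are zero.

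\section{Problem Formulation}

We use the model of \cite{lili}. Let $\X\subseteq\R^n$ be closed and convex, and let $x_0\in\X$ be given. For $\bm x\in\X^T$ and $\bm\theta\in\Theta^T$, where $\Theta\subseteq\R^p$, the total cost is
\[
C(\bm x;\bm\theta)=\sum_{t=1}^T\big[f(x_t;\theta_t)+d(x_t,x_{t-1})\big].
\]

\nbf{Prediction models.} The forecast of $\theta_\tau$ available at the start of stage $t\le\tau$ is $\theta_{\tau\mid t-1}\in\Theta$, and $\theta_{\tau\mid i}:=\theta_{\tau\mid0}$ for $i<0$. The $k$-step errors are
\[
\delta_t(k)=\theta_t-\theta_{t\mid t-k},\qquad \bm\delta(k)=(\delta_1(k),\dots,\delta_T(k))\in\R^{pT}.
\]
Thus $\bm\delta(k)=\bm\delta(T)$ for $k\ge T$. We set $\theta_{t\mid t}=\theta_t$, so that $\bm\delta(0)=0$. Given a known $\theta_0\in\Theta$, the variation of the environment is $V_T=\sum_{t=1}^T\sup_{x\in\X}|f(x;\theta_t)-f(x;\theta_{t-1})|$.

\nbf{Protocols.} The agent knows $\X$, $f$, $d$ and $T$. At stage $t$ it sees $\theta_{t\mid t-1},\dots,\theta_{T\mid t-1}$, commits to $x_t$, and then observes $\theta_t$. Stages $t\le0$ stand for computation done in advance.

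\nbf{Performance metrics.} The dynamic regret of an algorithm $\mathcal A$ with decisions $\bm x^{\mathcal A}$ is $\Reg(\mathcal A)=C(\bm x^{\mathcal A};\bm\theta)-C(\bm x^*;\bm\theta)$, where $\bm x^*$ minimizes $C(\cdot\,;\bm\theta)$ over $\X^T$.

The following assumptions are in force throughout, with $\alpha,l_d,h>0$ and $l_f\ge\alpha$.

\begin{assumption}\label{ass:convex}
For each $\theta\in\Theta$, $f(\cdot\,;\theta)$ is $\alpha$-strongly convex and $l_f$-smooth on $\X$. The function $d$ is convex and $l_d$-smooth on $\R^n\times\R^n$.
\end{assumption}

\begin{assumption}\label{ass:lip}
$\|\nabla_xf(x;\theta)-\nabla_xf(x;\theta')\|\le h\|\theta-\theta'\|$ for all $x\in\X$ and $\theta,\theta'\in\Theta$.
\end{assumption}

These are the assumptions behind \eqref{eq:lili}, with one difference. We require $d$ to be convex and smooth on the whole space, whereas \cite{lili} states this on $\X\times\X$. This makes no difference for convex quadratic switching costs or for $\X=\R^n$. We never need the bounded gradients or the growth condition on $d$ that \cite{lili} uses for its bounds in $V_T$.

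\section{Receding Horizon Averaged Splitting (RHAS)}

We first describe an offline iteration in which information travels one stage per step, and then run it online.

\subsection{Preliminary: splitting the offline problem}

Give each decision $x_t$ two copies, $u_t^-$ for the switch into stage $t$ and $u_t^+$ for the switch out of it. Let $\Hs$ be the space of vectors $\bm u=(u_t^-,u_t^+)_{t=1}^T$, with inner product
\[
\langle\bm u,\bm v\rangle=\frac12\sum_{t=1}^T\big(\langle u_t^-,v_t^-\rangle+\langle u_t^+,v_t^+\rangle\big).
\]
Gradients on $\Hs$ are taken in this inner product. We identify $\bm x\in\R^{nT}$ with $(x_t,x_t)_{t=1}^T\in\Hs$, which preserves norms. With the constant $u_0^+:=x_0$, define
\[
F(\bm x;\bm\theta)=\sum_{t=1}^T\Big[f(x_t;\theta_t)-\frac\alpha2\|x_t\|^2\Big],\qquad
G(\bm u)=\frac\alpha2\|\bm u\|^2+\sum_{t=1}^Td(u_t^-,u_{t-1}^+).
\]
Then $C=F+G$ on $\X^T$. The function $F$ separates over stages. The function $G$ separates over $T+1$ \emph{links}: link $1$ is $u_1^-$, link $\tau$ is $(u_\tau^-,u_{\tau-1}^+)$ for $2\le\tau\le T$, and link $T+1$ is $u_T^+$.

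Given $\bm x(0)\in\X^T$, set $\bm u(0)=\bar{\bm x}(0)=\bm x(0)$ and define $\bm s(0)$ by \eqref{eq:s}. For $k\ge1$ and parameter estimates $\hat\theta_\tau(k)$, let
\begin{align}
x_\tau(k)&=\argmin_{x\in\X}\Big\{f(x;\hat\theta_\tau(k))-\frac\alpha2\|x\|^2+\frac\mu2\Big\|x-\frac{s_\tau^-(k-1)+s_\tau^+(k-1)}2\Big\|^2\Big\},\label{eq:x}\\
\bm u(k)&=\argmin_{\bm u\in\Hs}\Big\{G(\bm u)+\frac\mu2\|\bm u-2\bm x(k)+\bm s(k-1)\|^2\Big\},\label{eq:u}\\
\bm s(k)&=\bm u(k)-\nabla G(\bm u(k))/\mu,\label{eq:s}\\
\bar{\bm x}(k)&=\lambda^2\bar{\bm x}(k-1)+(1-\lambda^2)\bm x(k).\label{eq:avg}
\end{align}
Steps \eqref{eq:x}--\eqref{eq:s} are Peaceman--Rachford splitting. Steps \eqref{eq:u} and \eqref{eq:s} act on each link separately, so every subproblem has dimension at most $2n$.

\subsection{Our algorithm: RHAS for noisy predictions}

\begin{algorithm}[ht]
\caption{Receding Horizon Averaged Splitting (RHAS)}\label{alg}
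\begin{algorithmic}[1]
\STATE \textbf{Inputs:} lookahead $W\ge0$; initialization oracle $\phi$ with values in $\X$.
\FOR{$t=1-W,\dots,T$}
\FOR{$k=0,\dots,W$, with $\tau=t+W-k$,}
\STATE If $1\le\tau\le T$ and $k=0$, obtain $x_\tau(0)=\bar x_\tau(0)$ from $\phi$.
\STATE If $1\le\tau\le T$ and $k\ge1$, compute $x_\tau(k)$ and $\bar x_\tau(k)$ with $\hat\theta_\tau(k)=\theta_{\tau\mid t-1}$.
\STATE If $1\le\tau\le T+1$, compute link $\tau$ of $\bm u(k)$ and of $\bm s(k)$.
\ENDFOR
\STATE If $t\ge1$, play $\bar x_t(W)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is causal. Line 5 needs link $\tau$ of $\bm s(k-1)$, computed at stage $t-1$, and link $\tau+1$ of $\bm s(k-1)$, computed in the preceding pass of the inner loop. Line 6 also needs $x_{\tau-1}(k)$, computed at stage $t-1$. The decisions are convex combinations of points of $\X$, so they are feasible. Since $\tau-t+1=W-k+1$, RHAS plays $\bar{\bm x}(W)$ for the estimates
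\begin{equation}\label{eq:est}
\hat{\bm\theta}(k)=\bm\theta-\bm\delta(W-k+1),\qquad 1\le k\le W.
\end{equation}

\nbf{A gradient-based implementation.} The subproblems need not be solved exactly. Let $\RHAS_N$ replace \eqref{eq:x} by $N$ projected gradient steps of size $1/L$ started at $x_\tau(k-1)$, and replace \eqref{eq:u} by $N$ gradient steps of size $1/(\Lambda+\mu)$ started at $\bm x(k)$. These steps separate over stages and links in the same way. Each stage then costs $O(WN)$ gradients and projections.

\section{General Regret Analysis}

This section makes no statistical assumption on the errors. We begin with the properties of the splitting.

\begin{lemma}\label{lem:split}
On $\X^T$, the function $F(\cdot\,;\bm\theta)$ is convex and $F(\cdot\,;\bm\theta)-F(\cdot\,;\bm\theta')$ is $h\|\bm\theta-\bm\theta'\|$-Lipschitz. On $\Hs$, the function $G-\frac\alpha2\|\cdot\|^2$ is convex and $(\Lambda-\alpha)$-smooth.
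\end{lemma}

\begin{theorem}[General regret bound]\label{thm:general}
For every $W\ge0$ and every oracle $\phi$,
\begin{equation}\label{eq:main}
\sqrt{\Reg(\RHAS)}\le4\lambda^W\sqrt{\Reg(\phi)}+h\sqrt{\frac8\alpha}\,(1-\lambda)\sum_{k=1}^W\lambda^{k-1}\|\bm\delta(k)\|,
\end{equation}
where $\Reg(\phi)=C(\bm x(0);\bm\theta)-C(\bm x^*;\bm\theta)$. If $W\ge1$, $\chi=L/\mu$ and $N\ge1+2\chi\log(160\chi W/\lambda)$, then $\sqrt{\Reg(\RHAS_N)}$ is at most twice the right-hand side.
\end{theorem}

\nbf{Comparison with RHIG.} By Cauchy--Schwarz, \eqref{eq:main} implies
\[
\Reg(\RHAS)\le32\lambda^{2W}\Reg(\phi)+\frac{16h^2}{\alpha}(1-\lambda)\sum_{k=1}^W\lambda^{k-1}\|\bm\delta(k)\|^2 .
\]
Since $\lambda<\rho$, our bound never exceeds $16$ times \eqref{eq:lili}, and it can be much smaller. Suppose that $\|\bm\delta(k)\|$ is $0$ for $k\le m$ and $\epsilon$ for $k>m$, and let $W\to\infty$. Then \eqref{eq:main} gives $8\lambda^{2m}h^2\epsilon^2/\alpha$, while the bound \eqref{eq:lili} is at least $4(L/\alpha)\rho^mh^2\epsilon^2/\alpha$. Note also that $l_f$ affects only $N$, and that $N$ does not depend on $T$.

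\nbf{An example of $\phi$: the initial plan.} A natural oracle optimizes once against the initial forecasts.

\begin{corollary}\label{cor:plan}
If $\bm x(0)$ minimizes $C(\cdot\,;(\theta_{t\mid0})_{t=1}^T)$ over $\X^T$, then
\[
\Reg(\RHAS)\le\frac{8h^2}{\alpha}\Big((1-\lambda)\sum_{k=1}^W\lambda^{k-1}\|\bm\delta(k)\|+\lambda^W\|\bm\delta(T)\|\Big)^2 .
\]
\end{corollary}

\nbf{Impact of $V_T$.} In a slowly changing environment, poor long-term forecasts should be discarded. For $m\ge0$, let $\RHAS^{(m)}$ trust only $m$ steps of predictions. Whenever $\tau\ge t+m$ in Line 5, it uses $\hat\theta_\tau(k)=\theta_{t+m-1\mid t-1}$, read as $\theta_0$ if $t+m-1\le0$. Its initialization $\bm x(0)$ minimizes $C(\cdot\,;(\theta_0,\dots,\theta_0))$ over $\X^T$.

\begin{theorem}[Regret bound with variation]\label{thm:variation}
If $W\ge m+\frac{\log(2T)}{2\log(1/\lambda)}$, then
\[
\sqrt{\Reg(\RHAS^{(m)})}\le h\sqrt{\frac8\alpha}\Big((1-\lambda)\sum_{k=1}^m\lambda^{k-1}\|\bm\delta(k)\|+\lambda^m\|\bm\delta(m)\|\Big)+\lambda^m\sqrt{\frac{32V_T}{1-\lambda^2}} .
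\]
\end{theorem}

The variation thus contributes $O(\lambda^{2m}V_T/(1-\lambda^2))$ to the regret. With the same $m$ steps of predictions, \cite[Corollary~1]{lili} has $\tilde O(\rho^m\sqrt{V_TT})$ for $1\le V_T\le T$.

\nbf{Matching upper and lower bounds.} Fix $\alpha,l_f,l_d,h$ and budgets $0\le\epsilon_1\le\dots\le\epsilon_T\le\infty$ and $0\le V\le\infty$, with $\epsilon_T$ or $V$ finite. Consider all instances that satisfy Assumptions \ref{ass:convex}--\ref{ass:lip}, $V_T\le V$, and $\|\bm\delta(k)\|\le\epsilon_k$ for $1\le k\le T$. Let $\mathcal R_T$ be the infimum of the worst-case expected regret on these instances, over all possibly randomized online algorithms that know the budgets. For $1\le K\le T$, define
\[
a_k=\frac{h\epsilon_k}{\sqrt\alpha},\qquad b=\sqrt{\frac V{1-\lambda^2}},\qquad
\Gamma_K=(1-\lambda)\sum_{k=1}^\infty\lambda^{k-1}\min\{a_{\min(k,K)},b\}.
\]

\begin{theorem}[Minimax regret]\label{thm:minimax}
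Let $\nu=\lceil3/(1-\lambda^2)\rceil$ and $K=T-2\nu+2$. If $K\ge1$, then
\[
\tfrac1{21}\,\Gamma_K^2\le\mathcal R_T\le72\,\Gamma_T^2 .
\]
If $V=\infty$, the constants improve to $\frac19$ and $8$. The upper bounds hold for every $T$.
\end{theorem}

The quantities $\Gamma_K$ and $\Gamma_T$ differ only through the last $2\nu-2$ budgets. They are equal if $\epsilon_K=\epsilon_T$ or $a_K\ge b$. For finite positive budgets, $\Gamma_T\le(\epsilon_T/\epsilon_K)\Gamma_K$. For example, if predictions are exact for $m<K$ steps and arbitrary afterwards, then $\mathcal R_T$ equals $\lambda^{2m}V/(1-\lambda^2)$ up to absolute constants.

\nbf{Choice of the horizon.} The upper bound is attained by a simple rule: use the $k$-step prediction exactly when $a_k\le b$. If $V=\infty$, it is attained by Corollary~\ref{cor:plan}, which needs no knowledge of the budgets.

Theorem~\ref{thm:minimax} also decides which bounds of the form used in \cite{lili} are possible.

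\begin{corollary}\label{cor:weights}
Let $w_1,w_2,\ldots>0$ satisfy $w_{k+1}\le\lambda w_k$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is $A<\infty$ such that, for every $T$, some algorithm has regret at most $A\sum_{k=1}^Tw_k\|\bm\delta(k)\|^2$ on every instance with the given constants $\alpha,l_f,l_d,h$.
\item[(ii)] $\sum_{k\ge1}\lambda^{2k}/w_k<\infty$.
\end{enumerate}
In particular, the weights $w_k=\varrho^k$ are achievable if and only if $\varrho>\lambda^2$.
\end{corollary}

\section{Stochastic Prediction Errors}\label{sec:stoch}

We now take the correlated error model of Chen et al.\ \cite{chen2015}, which is also analyzed in \cite{lili}:
\[
\delta_t(k)=\sum_{j=0}^{k-1}P(j)e_{t-j},\qquad1\le k\le t.
\]
Here the $P(j)$ are fixed matrices, and $e_1,\dots,e_T$ are independent centered vectors with covariance $R_e$. Put
\[
S_1=\|R_e\|_2^{1/2}\sum_{j=0}^{\min(W,T)-1}\lambda^j\sqrt{T-j}\,\|P(j)\|_F,\qquad
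S_2=\|R_e\|_2^{1/2}\sum_{j=0}^{\min(W,T)-1}\lambda^j\|P(j)\|_2 .
\]

\begin{theorem}[Expected regret and concentration]\label{thm:stoch}
For every $W$ and $\phi$,
\[
\sqrt{\E[\Reg(\RHAS)]}\le4\lambda^W\sqrt{\E[\Reg(\phi)]}+h\sqrt{8/\alpha}\,S_1 .
\]
If the $e_t$ are Gaussian and $0<\gamma<1$, then with probability at least $1-\gamma$,
\[
\sqrt{\Reg(\RHAS)}\le4\lambda^W\sqrt{\Reg(\phi)}+h\sqrt{8/\alpha}\,\big(S_1+S_2\sqrt{2\log(1/\gamma)}\big).
\]
For the oracle of Corollary~\ref{cor:plan} and $W\ge T$, the terms involving $\Reg(\phi)$ can be omitted.
\end{theorem}

For bounded $P(j)$, we have $S_1=O(\sqrt T)$ and $S_2=O(1)$. In the last case of the theorem, the regret therefore exceeds its expected bound by $O(\sqrt T)$ at any fixed confidence level. The deviation scale in \cite[Theorem~5]{lili} is of order $T$.

\section{Conclusion}

A splitting method with geometric averaging uses noisy predictions at the optimal rate in constrained SOCO. With the lower bound, this identifies the minimax regret in terms of the prediction errors and the variation, up to absolute constants and the last $2\nu-2$ budgets. Open directions include: 1) the exact constants; 2) unknown budgets when $V$ is finite; 3) switching costs that are nonsmooth, or smooth only on $\X\times\X$; 4) stage costs without strong convexity.

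\appendix
\section*{Appendices}

Appendix~\ref{app:split} proves Lemma~\ref{lem:split}, and Appendix~\ref{app:general} proves Theorem~\ref{thm:general}. Appendix~\ref{app:variation} proves Corollary~\ref{cor:plan} and Theorem~\ref{thm:variation}. Appendix~\ref{app:minimax} proves Theorem~\ref{thm:minimax} and Corollary~\ref{cor:weights}. Appendix~\ref{app:stoch} proves Theorem~\ref{thm:stoch}.

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

Convexity of $F$ follows from the strong convexity of $f$. By Assumption~\ref{ass:lip}, the gradient of $F(\cdot\,;\bm\theta)-F(\cdot\,;\bm\theta')$ has squared norm at most $h^2\sum_t\|\theta_t-\theta_t'\|^2$ on the convex set $\X^T$. This gives the Lipschitz bound.

The terms $d(u_t^-,u_{t-1}^+)$ are convex and involve disjoint variables. Under an increment $\bm v$, their sum exceeds its linearization by at most $\frac{l_d}2\sum_t(\|v_t^-\|^2+\|v_t^+\|^2)=l_d\|\bm v\|^2$. So the sum is $2l_d$-smooth on $\Hs$, and $2l_d=\Lambda-\alpha$. \qed

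\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

We analyze the offline iteration with three kinds of error: in the gradients of $F$, in the values of $F$, and in the solution of \eqref{eq:u}. In this appendix, $F=F(\cdot\,;\bm\theta)$ and iteration numbers are written as subscripts. For any sequence $(z_k)_{k\ge0}$, let $\bar z_0=z_0$ and $\bar z_k=\lambda^2\bar z_{k-1}+(1-\lambda^2)z_k$. From \eqref{eq:const},
\begin{equation}\label{eq:ids}
\mu=\alpha\frac{1+\lambda}{1-\lambda},\qquad
\Lambda=\alpha\frac{(1+\lambda)^2}{(1-\lambda)^2},\qquad
l:=\Lambda-\alpha=\frac{4\alpha\lambda}{(1-\lambda)^2},\qquad
c:=\frac{\alpha(1+\lambda)^2}4=\frac{(1-\lambda^2)\mu}4 .
\end{equation}

\subsection{Supportive Lemmas}

\begin{lemma}[Inequalities for the smooth part]\label{lem:smooth}
Let $G=D+\frac\alpha2\|\cdot\|^2$, where $D$ is convex and $l$-smooth on $\Hs$, $D(0)=0$ and $\nabla D(0)=0$. Associate with each $\bm u\in\Hs$ the quantities
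\[
\bm r=\bm u+\frac{\nabla G(\bm u)}\mu,\qquad
\bm\sigma=\frac1\lambda\Big(\bm u-\frac{\nabla G(\bm u)}\mu\Big),\qquad
\Phi=D(\bm u)-\frac{\|\nabla D(\bm u)\|^2}{2l}.
\]
Then
\begin{align}
0\le\frac{1-\lambda^2}\lambda\,\Phi&\le c\big(\|\bm r\|^2-\|\bm\sigma\|^2\big),\label{eq:diss}\\
G(\bm u)&=\Phi+\frac{c}{2(1+\lambda)}\big(\|\bm r\|^2+\lambda\|\bm\sigma\|^2\big).\label{eq:Gid}
\end{align}
Moreover, if $(\tilde{\bm r},\tilde{\bm\sigma},\tilde\Phi)$ is a convex combination of the triples associated with finitely many points, then
\begin{equation}\label{eq:mix}
G\Big(\frac{\lambda\tilde{\bm r}+\tilde{\bm\sigma}}2\Big)\le\tilde\Phi+\frac{c}{2(1+\lambda)}\big(\lambda\|\tilde{\bm r}\|^2+\|\tilde{\bm\sigma}\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $\bm u=(\bm r+\lambda\bm\sigma)/2$ and $\nabla G(\bm u)=\mu(\bm r-\lambda\bm\sigma)/2$. By \eqref{eq:ids},
\[
\nabla D(\bm u)=\frac{\alpha\lambda}{1-\lambda}(\bm r-\bm\sigma),\qquad
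\bm q:=\bm u-\frac{\nabla D(\bm u)}l=\frac{1+\lambda}4(\bm r+\bm\sigma).
\]
A convex $l$-smooth function on the whole space satisfies \cite[Theorem~2.1.5]{nesterov}
\[
D(\bm v')\ge D(\bm v)+\langle\nabla D(\bm v),\bm v'-\bm v\rangle+\frac1{2l}\|\nabla D(\bm v')-\nabla D(\bm v)\|^2 .
\]
Applying this to $\bm u$ and $0$ in both orders gives
\[
0\le\Phi\le\langle\nabla D(\bm u),\bm q\rangle=\frac{\alpha\lambda(1+\lambda)}{4(1-\lambda)}\big(\|\bm r\|^2-\|\bm\sigma\|^2\big),
\]
which is \eqref{eq:diss}. Next, $G(\bm u)-\Phi=\frac{\alpha\lambda}8\|\bm r-\bm\sigma\|^2+\frac\alpha8\|\bm r+\lambda\bm\sigma\|^2$. The cross terms cancel, which gives \eqref{eq:Gid}.

For \eqref{eq:mix}, smoothness at $\bm u$ gives $D(\bm q+\bm v)\le\Phi+\frac l2\|\bm v\|^2$ for every $\bm v$. By convexity, $D(\tilde{\bm q}+\bm v)\le\tilde\Phi+\frac l2\|\bm v\|^2$, where $\tilde{\bm q}=\frac{1+\lambda}4(\tilde{\bm r}+\tilde{\bm\sigma})$. Take $\bm v=\frac{1-\lambda}4(\tilde{\bm\sigma}-\tilde{\bm r})$, so that $\tilde{\bm q}+\bm v=(\lambda\tilde{\bm r}+\tilde{\bm\sigma})/2$. The left side of \eqref{eq:mix} is then at most
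\[
\tilde\Phi+\frac{\alpha\lambda}8\|\tilde{\bm\sigma}-\tilde{\bm r}\|^2+\frac\alpha8\|\lambda\tilde{\bm r}+\tilde{\bm\sigma}\|^2,
\]
and the cross terms cancel again.
\end{proof}

\begin{lemma}[Averaged splitting with errors]\label{lem:main}
Let $\bm x_0,\dots,\bm x_W\in\X^T$ and $\bm u_0,\dots,\bm u_W\in\Hs$, with $\bm u_0=\bm x_0$. Put $\bm s_k=\bm u_k-\nabla G(\bm u_k)/\mu$. Suppose that for $1\le k\le W$ there are $g_k,v_k\ge0$ with
\begin{equation}\label{eq:hyp}
F(\bm x_k)-F(\bm x^*)\le\mu\langle\bm s_{k-1}-\bm x_k,\bm x_k-\bm x^*\rangle+g_k\|\bm x_k-\bm x^*\|+v_k .
\end{equation}
Let $\bm\xi_0=0$ and $\bm\xi_k=\bm u_k+\nabla G(\bm u_k)/\mu-2\bm x_k+\bm s_{k-1}$. Define $B_k=E_k+\sqrt{U_k}$, where
\begin{align*}
E_0&=0,&E_k&=\lambda E_{k-1}+\frac{1-\lambda}{\sqrt\alpha}g_k+\sqrt c\,\|\bm\xi_k\|,\\
U_0&=2\big(C(\bm x_0;\bm\theta)-C(\bm x^*;\bm\theta)\big),&U_k&=\lambda^2U_{k-1}+(1-\lambda^2)v_k .
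\end{align*}
Then $\sqrt c\,\|\bm x_k-\bm x^*\|\le B_k$ and $\sqrt c\,\|\bm u_k-\bm x^*\|\le B_k$ for all $k$, and
\begin{equation}\label{eq:concl}
\sqrt{C(\bar{\bm x}_W;\bm\theta)-C(\bm x^*;\bm\theta)}\le\sqrt8\,B_W+\sqrt{2c}\sum_{k=1}^W\lambda^{W-k}\|\bm\xi_k\| .
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: normalization.} Let $\bm g^*=\nabla G(\bm x^*)$. Subtract $\bm x^*$ from all $\bm x_k$ and $\bm u_k$, and replace $F$ and $G$ by
\[
F(\bm x^*+\cdot)-F(\bm x^*)+\langle\bm g^*,\cdot\rangle
\qquad\text{and}\qquad
G(\bm x^*+\cdot)-G(\bm x^*)-\langle\bm g^*,\cdot\rangle .
\]
This changes $\bm s_k$ to $\bm s_k-\bm x^*+\bm g^*/\mu$ and preserves both \eqref{eq:hyp} and $\bm\xi_k$. Now $\bm x^*=0$, $F(0)=0$, and $F+G$ is the optimality gap. First-order optimality gives $F\ge0$ on the feasible set. By Lemma~\ref{lem:split}, Lemma~\ref{lem:smooth} applies to $G$.

Let $(\bm r_k,\bm\sigma_k,\Phi_k)$ be the triple of $\bm u_k$, and let $F_k=F(\bm x_k)$. Then $\bm s_k=\lambda\bm\sigma_k$, and
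\begin{equation}\label{eq:xrep}
2\bm x_0=\bm r_0+\lambda\bm\sigma_0,\qquad 2\bm x_k=\bm r_k-\bm\xi_k+\lambda\bm\sigma_{k-1}\quad(k\ge1).
\end{equation}
The definitions also give $\lambda B_{k-1}\le B_k$, which we use repeatedly.

\nit{Step 2: a recursive inequality.} Define the sums of nonnegative terms
\[
\mathcal P_k=\bar F_k+\lambda\bar\Phi_{k-1}+c\|\bm r_k\|^2\quad(k\ge1),\qquad
\mathcal Q_k=\bar F_k+\bar\Phi_k/\lambda+c\|\bm\sigma_k\|^2\quad(k\ge0).
\]
We claim that
\begin{equation}\label{eq:energy}
\mathcal Q_0\le B_0^2,\qquad \mathcal Q_k\le\mathcal P_k\le B_k^2\quad(k\ge1).
\end{equation}
By \eqref{eq:diss}, $\Phi_0/\lambda\le\Phi_0+\frac c{1+\lambda}(\|\bm r_0\|^2-\|\bm\sigma_0\|^2)$. With \eqref{eq:Gid}, this gives
\[
\mathcal Q_0\le F_0+\Phi_0+\frac c{1+\lambda}\big(\|\bm r_0\|^2+\lambda\|\bm\sigma_0\|^2\big)=F_0+2G(\bm x_0)-\Phi_0\le B_0^2 .
\]
For $k\ge1$ we have $\bar\Phi_k/\lambda=\lambda\bar\Phi_{k-1}+\frac{1-\lambda^2}\lambda\Phi_k$, so \eqref{eq:diss} gives $\mathcal Q_k\le\mathcal P_k$.

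To bound $\mathcal P_k$, let $\bm r_k'=\bm r_k-\bm\xi_k$, and let $\mathcal P_k'$ be $\mathcal P_k$ with $\bm r_k'$ in place of $\bm r_k$. By \eqref{eq:xrep},
\begin{equation}\label{eq:node}
\langle\bm s_{k-1}-\bm x_k,\bm x_k\rangle=\frac{\lambda^2\|\bm\sigma_{k-1}\|^2-\|\bm r_k'\|^2}4,\qquad
\|\bm x_k\|\le\frac{\lambda\sqrt{\mathcal Q_{k-1}}+\sqrt{\mathcal P_k'}}{2\sqrt c}.
\end{equation}
Multiply \eqref{eq:hyp} by $1-\lambda^2$ and add $\lambda^2\bar F_{k-1}+\lambda\bar\Phi_{k-1}$ to both sides. With $a=\frac{(1-\lambda^2)g_k}{2\sqrt c}=\frac{(1-\lambda)g_k}{\sqrt\alpha}$, we obtain
\[
\mathcal P_k'\le\lambda^2\mathcal Q_{k-1}+a\Big(\lambda\sqrt{\mathcal Q_{k-1}}+\sqrt{\mathcal P_k'}\Big)+(1-\lambda^2)v_k .
\]
Complete the squares. Then use the induction hypothesis $\sqrt{\mathcal Q_{k-1}}\le E_{k-1}+\sqrt{U_{k-1}}$ and the triangle inequality in $\R^2$:
\[
\sqrt{\mathcal P_k'}\le\frac a2+\sqrt{\Big(\lambda\sqrt{\mathcal Q_{k-1}}+\frac a2\Big)^2+(1-\lambda^2)v_k}\le a+\lambda E_{k-1}+\sqrt{U_k}.
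\]
Hence $\sqrt{\mathcal P_k}\le\sqrt{\mathcal P_k'}+\sqrt c\,\|\bm\xi_k\|\le B_k$, which proves \eqref{eq:energy}.

For $k\ge1$, the two distance bounds follow from \eqref{eq:node} and $\bm u_k=(\bm r_k+\lambda\bm\sigma_k)/2$. For $k=0$, they follow from $c\|\bm x_0\|^2\le\alpha\|\bm x_0\|^2\le2G(\bm x_0)\le B_0^2$.

\nit{Step 3: bounds on the averages.} We claim that
\begin{equation}\label{eq:avgbd}
\sqrt c\,\max\{\|\bar{\bm r}_k\|,\|\bar{\bm\sigma}_k\|\}\le(1+\lambda)B_k .
\end{equation}
For $k=0$, \eqref{eq:diss} and \eqref{eq:Gid} give $c\|\bm\sigma_0\|^2\le c\|\bm r_0\|^2\le2(1+\lambda)G(\bm x_0)\le(1+\lambda)B_0^2$. For $k\ge1$, induction and \eqref{eq:energy} bound the left side of \eqref{eq:avgbd} by $\lambda^2(1+\lambda)B_{k-1}+(1-\lambda^2)B_k\le(1+\lambda)B_k$.

\nit{Step 4: the cost of the averaged iterate.} The case $W=0$ is immediate, so let $W\ge1$. From \eqref{eq:xrep}, induction on $k\ge1$ gives $2\bar{\bm x}_k=\bar{\bm r}_k-\bar{\bm\xi}_k+\lambda\bar{\bm\sigma}_{k-1}$. Therefore
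\[
\bar{\bm x}_W=\bm y+\frac{(1-\lambda^2)\bm r_W-\bar{\bm\xi}_W}2,\qquad
\bm y:=\frac{\lambda^2\bar{\bm r}_{W-1}+\lambda\bar{\bm\sigma}_{W-1}}2 .
\]
The point $0$ has triple $(0,0,0)$. So $\lambda(\bar{\bm r}_{W-1},\bar{\bm\sigma}_{W-1},\bar\Phi_{W-1})$ is a convex combination of the triples of $0,\bm u_0,\dots,\bm u_{W-1}$. By \eqref{eq:avgbd}, its first two components have norm at most $2B_W/\sqrt c$. Thus \eqref{eq:mix} gives $G(\bm y)\le\lambda\bar\Phi_{W-1}+2B_W^2$.

Put $z=c\|\bm r_W\|^2\le B_W^2$. By convexity of $F$ and \eqref{eq:energy},
\[
F(\bar{\bm x}_W)+G(\bm y)\le\bar F_W+\lambda\bar\Phi_{W-1}+2B_W^2\le3B_W^2-z .
\]
Since $G$ is nonnegative and $\Lambda$-smooth, $\|\nabla G\|^2\le2\Lambda G$. Hence $\sqrt{G(\bm y+\bm v)}\le\sqrt{G(\bm y)}+\sqrt{\Lambda/2}\,\|\bm v\|$ for all $\bm v$. Moreover,
\[
\sqrt{\frac\Lambda2}\,\frac{1-\lambda^2}2=(1+\lambda)\sqrt{\frac c2}\le\sqrt{2c},\qquad
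\|\bar{\bm\xi}_W\|\le(1-\lambda^2)\sum_{k=1}^W\lambda^{W-k}\|\bm\xi_k\| .
\]
Combining these with the triangle inequality in $\R^2$,
\[
\sqrt{F(\bar{\bm x}_W)+G(\bar{\bm x}_W)}\le\sqrt{3B_W^2-z}+\sqrt{2z}+\sqrt{2c}\sum_{k=1}^W\lambda^{W-k}\|\bm\xi_k\| .
\]
The first two terms add up to at most $\sqrt{2(3B_W^2+z)}\le\sqrt8\,B_W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\textit{Exact subproblems.} By \eqref{eq:x}, $\bm x_k$ minimizes $\psi_k(\bm x)=F(\bm x;\hat{\bm\theta}(k))+\frac\mu2\|\bm x-\bm s_{k-1}\|^2$ over $\X^T$. Optimality and convexity give
\begin{equation}\label{eq:prox}
F(\bm x_k;\hat{\bm\theta}(k))-F(\bm x^*;\hat{\bm\theta}(k))\le\mu\langle\bm s_{k-1}-\bm x_k,\bm x_k-\bm x^*\rangle .
\end{equation}
By Lemma~\ref{lem:split} and \eqref{eq:est}, condition \eqref{eq:hyp} holds with $g_k=h\|\bm\delta(W-k+1)\|$ and $v_k=0$. Optimality in \eqref{eq:u} means $\bm\xi_k=0$. So $B_W$ equals
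\[
B^\circ:=\lambda^W\sqrt{2\Reg(\phi)}+\frac{h(1-\lambda)}{\sqrt\alpha}\sum_{j=1}^W\lambda^{j-1}\|\bm\delta(j)\|,
\]
and \eqref{eq:concl} is \eqref{eq:main}.

\nit{Gradient steps.} We use the following fact \cite[Theorem~3.10]{bubeck}. If $\psi$ is $M'$-strongly convex and $M$-smooth on a closed convex set, with minimizer $\bm z^*$, then projected gradient steps of size $1/M$ satisfy $\|\bm z^i-\bm z^*\|^2\le e^{-iM'/M}\|\bm z^0-\bm z^*\|^2$.

For $\psi_k$ we can take $(M',M)=(\mu,L)$, because $l_f-\alpha+\mu\le L$. For \eqref{eq:u} we can take $(M',M)=(\alpha+\mu,\Lambda+\mu)$, and then $M/M'=\Lambda/\mu\le\chi$ and $M\le2L$. Let $\varepsilon=\lambda/(160\chi W)\le1/2$. By the choice of $N$, in both problems
\[
\|\bm z^i-\bm z^*\|\le\varepsilon\|\bm z^0-\bm z^*\|\le2\varepsilon\|\bm z^N-\bm z^0\|,\qquad i\in\{N-1,N\}.
\]

In the first problem, the optimality condition of the last projection shows that $\bm x_k=\bm z^N$ exactly minimizes $\psi_k+\langle\bm w,\cdot\rangle$ over $\X^T$, where
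\[
\bm w=\nabla\psi_k(\bm z^{N-1})-\nabla\psi_k(\bm z^N)+L(\bm z^N-\bm z^{N-1}),\qquad
\|\bm w\|\le8L\varepsilon\|\bm x_k-\bm x_{k-1}\| .
\]
So \eqref{eq:hyp} holds with $v_k=0$ and $g_k=h\|\bm\delta(W-k+1)\|+8L\varepsilon\|\bm x_k-\bm x_{k-1}\|$. In the second problem, $\mu\bm\xi_k$ is the gradient of the objective at $\bm u_k$. Hence $\|\bm\xi_k\|\le4\chi\varepsilon\|\bm u_k-\bm x_k\|$.

Apply Lemma~\ref{lem:main} with these errors. By its distance bounds and the identity $(1-\lambda)/\sqrt\alpha=2\sqrt c/\mu$, the two new terms in the recursion for $B_k$ total at most
\[
16\chi\varepsilon(B_k+B_{k-1})+8\chi\varepsilon B_k\le\frac{40\chi\varepsilon}\lambda B_k=\frac{B_k}{4W}.
\]
Thus $(1-\frac1{4W})B_k\le\lambda B_{k-1}+\frac{h(1-\lambda)}{\sqrt\alpha}\|\bm\delta(W-k+1)\|$, and so $B_W\le(1-\frac1{4W})^{-W}B^\circ\le\frac43B^\circ$. The last term of \eqref{eq:concl} is at most $\sqrt2E_W\le\sqrt2B_W$. Therefore $\sqrt{\Reg(\RHAS_N)}\le3\sqrt2\,B_W\le2\sqrt8\,B^\circ$. \qed

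\section{Proofs of Corollary~\ref{cor:plan} and Theorem~\ref{thm:variation}}\label{app:variation}

\subsection{Proof of Corollary~\ref{cor:plan}}

The initial forecasts are $\bm\theta-\bm\delta(T)$. Let $r=\|\bm x(0)-\bm x^*\|$. By strong convexity,
\[
C(\bm x(0);\bm\theta-\bm\delta(T))-C(\bm x^*;\bm\theta-\bm\delta(T))\le-\tfrac\alpha2r^2 .
\]
Lemma~\ref{lem:split} then gives $\Reg(\phi)\le h\|\bm\delta(T)\|r-\frac\alpha2r^2\le\frac{h^2}{2\alpha}\|\bm\delta(T)\|^2$. Substitute this into \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:variation}}

Assume $V_T<\infty$, and set $\theta_t=\theta_0$ for $t<0$. Let $\bm\theta^{(i)}=(\theta_{\tau-i})_{\tau=1}^T$ be the true sequence delayed by $i$ stages. When $f(x_\tau;\theta_\tau)-f(x_\tau;\theta_{\tau-i})$ is telescoped and summed over $\tau$, each one-step change is used at most $i$ times. Hence
\begin{equation}\label{eq:shift}
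|F(\bm x;\bm\theta)-F(\bm x;\bm\theta^{(i)})|\le iV_T\qquad\text{for all }\bm x\in\X^T.
\end{equation}
Since $\bm x(0)$ is optimal for $\bm\theta^{(T)}$, we get $\Reg(\phi)\le2TV_T$.

Consider iteration $k$, and put $j=W-k+1$. If $j\le m$, then \eqref{eq:hyp} holds with $g_k=h\|\bm\delta(j)\|$ and $v_k=0$, as before. If $j>m$, put $i=j-m$. The index $t+m-1$ equals $\tau-i$. So $\hat\theta_\tau(k)=\theta_{\tau-i}-\delta_{\tau-i}(m)$ for $\tau>i$, and $\hat\theta_\tau(k)=\theta_0$ otherwise. Hence $\|\hat{\bm\theta}(k)-\bm\theta^{(i)}\|\le\|\bm\delta(m)\|$. By \eqref{eq:prox}, Lemma~\ref{lem:split} and \eqref{eq:shift}, condition \eqref{eq:hyp} holds with $g_k=h\|\bm\delta(m)\|$ and $v_k=2iV_T$.

All $\bm\xi_k$ vanish, and $\lambda^{2W}\le\lambda^{2m}/(2T)$. Therefore
\begin{align*}
E_W&\le\frac h{\sqrt\alpha}\Big((1-\lambda)\sum_{j=1}^m\lambda^{j-1}\|\bm\delta(j)\|+\lambda^m\|\bm\delta(m)\|\Big),\\
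U_W&\le4\lambda^{2W}TV_T+2V_T(1-\lambda^2)\lambda^{2m}\sum_{i\ge1}i\lambda^{2(i-1)}\le\frac{4\lambda^{2m}V_T}{1-\lambda^2}.
\end{align*}
The claim follows from \eqref{eq:concl}. \qed

\section{Minimax Analysis}\label{app:minimax}

\subsection{Proof of Theorem~\ref{thm:minimax}: upper bound}

If $a_T\le b$, which includes the case $V=\infty$, then Corollary~\ref{cor:plan} with $W=T$ gives regret at most $8\Gamma_T^2$. Otherwise, let $m<T$ be the number of indices $k$ with $a_k\le b$. Then $\Gamma_T=(1-\lambda)\sum_{k=1}^m\lambda^{k-1}a_k+\lambda^mb$, and Theorem~\ref{thm:variation} gives
\[
\sqrt{\Reg(\RHAS^{(m)})}\le\sqrt8\Big((1-\lambda)\sum_{k=1}^m\lambda^{k-1}a_k+3\lambda^mb\Big)\le3\sqrt8\,\Gamma_T .
\]

\subsection{Proof of Theorem~\ref{thm:minimax}: lower bound}

We hide one random sign until stage $\nu$, and shape the parameters that it multiplies according to the budgets.

\nit{Step 1: the instance.} Let $\hat\epsilon_0=0$ and $\hat\epsilon_k=\min\{\epsilon_{\min(k,K)},\,2\sqrt\alpha\,b/(3h)\}$ for $k\ge1$. This sequence is finite and nondecreasing. We may assume $\hat\epsilon_K>0$, since otherwise $\Gamma_K=0$. Put $Z^2=\sum_{j=0}^{\nu-1}\lambda^{2j}=\frac{1-\lambda^{2\nu}}{1-\lambda^2}$, and note that $\lambda^{2\nu}\le e^{-3}<0.05$.

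For $0\le i<K$, define the unit vector $\pi^{(i)}=(\pi_j^{(i)})_{j\ge0}$ by $\pi_j^{(i)}=\lambda^{j-i}/Z$ for $i\le j<i+\nu$, and $\pi_j^{(i)}=0$ otherwise. Let
\[
\pi=\sum_{i=0}^{K-1}(\hat\epsilon_{i+1}-\hat\epsilon_i)\,\pi^{(i)} .
\]
This sequence is nonnegative and supported on $0\le j\le T-\nu$.

Take $n=p=1$, $\Theta=\R$, $x_0=\theta_0=0$, $\beta=l_d/2$, and
\[
f(x;\theta)=\frac\alpha2x^2-h\theta x,\qquad d(x,x')=\frac\beta2(x-x')^2,\qquad \X=[-R,R],\quad R=\frac{h\hat\epsilon_K}{\alpha Z}.
\]
Assumptions \ref{ass:convex}--\ref{ass:lip} hold. Let $\omega$ be uniform on $\{-1,1\}$. Set $\theta_t=0$ for $t<\nu$, and $\theta_{\nu+j}=\omega\pi_j$ for $j\ge0$. The forecasts are $\theta_{t\mid i}=0$ for $i<\nu$ and $\theta_{t\mid i}=\theta_t$ for $i\ge\nu$. The decisions $x_1,\dots,x_\nu$ of any algorithm are therefore independent of $\omega$.

\nit{Step 2: the budgets.} We have $\|\bm\delta(k)\|^2=\sum_{j<k}\pi_j^2$. Only the $\pi^{(i)}$ with $i<k$ contribute to these coordinates, so the triangle inequality gives $\|\bm\delta(k)\|\le\hat\epsilon_k\le\epsilon_k$.

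Each $\pi^{(i)}$, extended by zero, has maximum $1/Z$ and total variation $2/Z$. Hence $|\theta_t|\le\hat\epsilon_K/Z$, and
\[
V_T=hR\sum_{t=1}^T|\theta_t-\theta_{t-1}|\le\frac{2h^2\hat\epsilon_K^2}{\alpha Z^2}\le\frac{8V}{9(1-\lambda^{2\nu})}\le V .
\]
The unconstrained minimizer of $C$ lies in $\X^T$. Indeed, at an index where $|x_t|$ is largest, its stationarity equation gives $\alpha|x_t|\le h|\theta_t|\le\alpha R$.

\nit{Step 3: an identity for the regret.} By \eqref{eq:ids}, $\beta=\alpha\lambda/(1-\lambda)^2$, so $\alpha+2\beta=\beta(\lambda+1/\lambda)$. Define backwards in time
\[
A_T=\alpha+\beta,\quad A_t=\alpha+2\beta-\frac{\beta^2}{A_{t+1}},\qquad
y_T=h\theta_T,\quad y_t=h\theta_t+\frac\beta{A_{t+1}}y_{t+1}.
\]
Induction gives $\beta<A_t\le\beta/\lambda$. Comparing quadratic and linear coefficients shows that $C(\bm x;\bm\theta)$ differs by a constant from
\[
\sum_{t=1}^T\frac1{2A_t}\big(A_tx_t-\beta x_{t-1}-y_t\big)^2 .
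\]
This sum has unconstrained minimum zero. By Step 2 its minimizer is feasible, so the sum equals the regret of $\bm x$.

\nit{Step 4: averaging over the sign.} Each $y_t$ is $\omega$ times a deterministic nonnegative number. Since $\beta/A_t\ge\lambda$, for $t\le\nu$ we have
\[
|y_t|\ge h\lambda^{\nu-t}\sum_{j\ge0}\lambda^j\pi_j=h\lambda^{\nu-t}ZS,\qquad
S:=\sum_{i=0}^{K-1}\lambda^i(\hat\epsilon_{i+1}-\hat\epsilon_i)=(1-\lambda)\sum_{k\ge1}\lambda^{k-1}\hat\epsilon_k .
\]
For $t\le\nu$, the quantity $A_tx_t-\beta x_{t-1}$ is independent of $\omega$. Therefore
\[
\E[\Reg(\mathcal A)]\ge\sum_{t=1}^\nu\frac{y_t^2}{2A_t}\ge\frac\lambda{2\beta}h^2Z^4S^2=\frac{(1-\lambda^{2\nu})^2}{2(1+\lambda)^2}\cdot\frac{h^2S^2}\alpha\ge\frac{h^2S^2}{9\alpha}.
\]
One of the two signs gives at least this expected regret. Finally, $hS/\sqrt\alpha\ge\frac23\Gamma_K$ and $\frac4{81}\ge\frac1{21}$. If $V=\infty$, then $hS/\sqrt\alpha=\Gamma_K$. \qed

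\subsection{Proof of Corollary~\ref{cor:weights}}

Let $\Sigma_K=\sum_{k=1}^K\lambda^{2(k-1)}/w_k$. Corollary~\ref{cor:plan} with $W=T-1$ and Cauchy--Schwarz give
\[
\Reg(\RHAS)\le\frac{8h^2}\alpha\Big(\sum_{k=1}^T\lambda^{k-1}\|\bm\delta(k)\|\Big)^2\le\frac{8h^2}\alpha\,\Sigma_T\sum_{k=1}^Tw_k\|\bm\delta(k)\|^2 .
\]
So (ii) implies (i), even without the condition $w_{k+1}\le\lambda w_k$.

Conversely, assume (i). Fix $K\ge1$ and take $T=K+2\nu-2$ and $V=\infty$. Let $\epsilon_k=\lambda^{k-1}/w_k$ for $k\le K$ and $\epsilon_k=\epsilon_K$ for $k>K$. The condition $w_{k+1}\le\lambda w_k$ makes these budgets nondecreasing. It also gives
\[
\sum_{k=1}^Tw_k\epsilon_k^2\le\Sigma_K+\frac\lambda{1-\lambda}w_K\epsilon_K^2\le\frac{\Sigma_K}{1-\lambda}.
\]
Since $\Gamma_K\ge h(1-\lambda)\Sigma_K/\sqrt\alpha$, Theorem~\ref{thm:minimax} yields $\frac{h^2(1-\lambda)^2}{9\alpha}\Sigma_K^2\le\frac{A}{1-\lambda}\Sigma_K$. Hence $\Sigma_K$ is bounded uniformly in $K$. \qed

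\section{Stochastic Regret Analysis}\label{app:stoch}

We prove Theorem~\ref{thm:stoch}. Let $\bm z(j)\in\R^{pT}$ have $t$-th block $P(j)e_{t-j}$ for $t>j$, and zero blocks otherwise. Then $\bm\delta(k)=\sum_{j<\min(k,T)}\bm z(j)$. Since $(1-\lambda)\sum_{k>j}\lambda^{k-1}=\lambda^j$,
\[
(1-\lambda)\sum_{k=1}^W\lambda^{k-1}\|\bm\delta(k)\|\le Y:=\sum_{j=0}^{\min(W,T)-1}\lambda^j\|\bm z(j)\| .
\]
We have $\E\|\bm z(j)\|^2\le(T-j)\|R_e\|_2\|P(j)\|_F^2$, so Minkowski's inequality gives $\sqrt{\E Y^2}\le S_1$. Applying Minkowski's inequality to \eqref{eq:main} proves the first claim.

In the Gaussian case, write $e_t=R_e^{1/2}\eta_t$ with $\bm\eta$ standard Gaussian. Then $Y$ is an $S_2$-Lipschitz function of $\bm\eta$. Gaussian concentration \cite[Theorem~5.6]{blm} states that such a function satisfies $\mathbb P(Y>\E Y+S_2r)\le e^{-r^2/2}$ for all $r>0$. Together with $\E Y\le S_1$ and \eqref{eq:main}, this proves the second claim.

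For $W\ge T$, the bracket in Corollary~\ref{cor:plan} equals $(1-\lambda)\sum_{k\ge1}\lambda^{k-1}\|\bm\delta(k)\|$, which is again at most $Y$. Using that corollary in place of \eqref{eq:main} proves the last claim. \qed

\end{document}
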